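# Sharp Parameter Ranges and Stationarity Guarantees for Enhanced Proximal DC Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f_s+f_n-\max_{1\le i\le I}\psi_i$, where all components are convex, $\nabla f_s$ is $L$-Lipschitz, $f_n$ is closed and proper, the $\psi_i$ are continuously differentiable, and the objective is bounded below. Lu and Zhou proved that the accumulation points of their enhanced proximal DC algorithm with extrapolation are D-stationary, and asked whether they are also $(\alpha,\eta)$-D-stationary. We answer this question for a family that contains both their method and that of Lu, Zhou, and Sun. Its parameters are the curvature $s$ of the subproblems, a selection weight $c$, and an extrapolation bound $\beta$. For $0\le c<s$, accumulation points are always D-stationary if and only if $c<2s-L$ and either $\beta=0$ or $L^2\beta^2<c(2s-c)$. In this range we find the largest $\alpha$ that can be guaranteed. We also determine which of Lu and Zhou's randomized and line-search methods admit such a guarantee, and we remove the continuity assumptions from their convergence theorems. Finally, we give a deterministic method that attains $\alpha=\infty$ with arbitrarily little more than one proximal gradient step per iteration on average.

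**Key words.** nonsmooth DC programming, D-stationary point, proximal DCA, extrapolation, nonmonotone line search, worst-case analysis

**AMS subject classifications.** 90C26, 90C30, 65K05

## 1. Introduction

This paper concerns the difference-of-convex (DC) program

$$
\min_{x\in\Re^n}\{F(x):=f(x)-g(x)\},\qquad f=f_s+f_n,\qquad g=\max_{1\le i\le I}\psi_i. \tag{1.1}
$$

Our standing hypotheses are those of Lu and Zhou [11].

**Assumption 1.**

(a) The function $f_n$ is proper, closed, and convex, and its proximal mapping is available.

(b) The function $f_s:\Re^n\to\Re$ is convex and has an $L$-Lipschitz gradient, where $L>0$.

(c) Each $\psi_i:\Re^n\to\Re$ is convex and continuously differentiable.

(d) The infimum $F^*$ of $F$ is finite.

Several sparse regression models have this form [1, 8]. A point $x$ is *critical* if $\partial g(x)\cap\partial f(x)\neq\emptyset$, and *D-stationary* if $\partial g(x)\subseteq\partial f(x)$. To state a stronger property, let

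$$
\mathcal A_\eta(x)=\{i:\psi_i(x)\ge g(x)-\eta\},\qquad h_i(u;x)=f(u)-\psi_i(x)-\langle\nabla\psi_i(x),u-x\rangle .
$$

Following [12], we call $x\in\operatorname{dom}(F)$ *$(\alpha,\eta)$-D-stationary* if

$$
F(x)\le h_i(u;x)+\frac1{2\alpha}\|u-x\|^2\qquad\forall u\in\Re^n,\ \forall i\in\mathcal A_\eta(x). \tag{1.2}
$$

We allow $\alpha=\infty$, in which case the quadratic term is dropped. For $\eta=0$, this is D-stationarity, whatever the value of $\alpha$. For $\eta>0$, it also excludes points that can be improved through a nearly active piece, and it becomes more demanding as $\alpha$ grows.

The proximal DC algorithm with extrapolation (PDCA$_e$) of Wen, Chen, and Pong [16] has critical accumulation points. Pang, Razaviyayn, and Alvarado [14] obtained D-stationarity by solving one convex program for each $i\in\mathcal A_\eta(x^k)$. Two later methods replace these programs by proximal gradient steps. Both set $z^k=x^k+\beta_k(x^k-x^{k-1})$ with $\beta_k\in[0,\beta]$ and compute, for $i\in\mathcal A_\eta(x^k)$,

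$$
y^{k,i}=\operatorname*{argmin}_{u}\Big\{f_n(u)+\langle\nabla f_s(z^k)-\nabla\psi_i(x^k),u\rangle+\frac L2\|u-z^k\|^2+\frac{s-L}2\|u-x^k\|^2\Big\}. \tag{1.3}
$$

The next iterate is a candidate minimizing $F(y^{k,i})+\frac c2\|y^{k,i}-x^k\|^2$.

The enhanced PDCA (EPDCA) of Lu, Zhou, and Sun [12] takes $s=L+c$. For $\beta^2<c/L$, its accumulation points are $(1/(L+c),\tilde\eta)$-D-stationary for all $\tilde\eta<\eta$. The method [11, Algorithm 3], which we call NEPDCA$_e$, takes longer steps by choosing $s=L>c$. Its accumulation points are shown to be D-stationary in [11, Theorem 4] when $\beta^2<c/L$ or $\beta=0$. At the end of [11, section 4.1], Lu and Zhou ask whether the guarantee of EPDCA extends to NEPDCA$_e$.

Subsequent work includes linear rates and a finer description of the limit points of the method of [14], due to Dong and Tao [5]. Randomized ways of reaching D-stationarity are proposed in [7, 9, 13]. Le Thi, Huynh, and Pham Dinh [10] treat general convex $g$ and prove sequential convergence under a Łojasiewicz inequality in the finite case. Their scheme solves unregularized convex subproblems exactly, and its analysis yields an inequality like (1.2) with no quadratic term. To our knowledge, the question of Lu and Zhou has remained open, and the exact parameter ranges of EPDCA and NEPDCA$_e$ were unknown.

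Our main result (Theorems 1 and 2) settles both matters for every $s$ with $0\le c<s$. Accumulation points are D-stationary for all instances and all runs if and only if

$$
c<2s-L,\qquad\text{and}\qquad \beta=0\ \text{ or }\ L^2\beta^2<c(2s-c). \tag{1.4}
$$

Under (1.4), they are $(\alpha^*(s,c),\tilde\eta)$-D-stationary for all $\tilde\eta<\eta$, where

$$
\frac1{\alpha^*(s,c)}=\max\Big\{\frac{s^2}{2s-c},\ \frac{s^2}{2s-c-L}-L\Big\}, \tag{1.5}
$$

and no larger constant is valid. With $\gamma=c/L>0$, the two published methods compare as follows.

| Method | Known range | Exact range | Known $L\alpha$ | Exact $L\alpha$ |
|---|---|---|---|---|
| NEPDCA$_e$ ($\gamma<1$) | $\beta^2<\gamma$ | $\beta^2<\gamma(2-\gamma)$ | open | $\min\{2-\gamma,\ (1-\gamma)/\gamma\}$ |
| EPDCA | $\beta^2<\gamma$ | $\beta^2<\gamma(2+\gamma)$ | $1/(1+\gamma)$ | $(2+\gamma)/(1+\gamma)^2$ |

In particular, NEPDCA$_e$ has the published guarantee of EPDCA exactly when $c\le(\sqrt5-1)L/2$.

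We also treat the other three algorithms of [11], without the continuity or uniform continuity of $F$ assumed there. Both randomized methods have an explicit constant $\alpha$ almost surely. The deterministic line-search method has a constant independent of the instance if and only if its lower bound on the trial curvature exceeds $(L+c)/2$. Since $\alpha^*(s,c)\le3/L$ always, we then give a multistep method that attains $\alpha=\infty$ and needs no exact solution of a convex program beyond proximal mappings.

Section 2 develops the one-step estimates. Sections 3 and 4 deal with extrapolation and line search, respectively. Section 5 presents the multistep method, and section 6 closes with some remarks.

**1.1. Notation.** We write $\mathcal A(x)=\mathcal A_0(x)$, $t_+=\max\{t,0\}$, and $\Delta=F(x^0)-F^*$. The indicator function of a set $B$ is $\iota_B$. The *merit* of a candidate $y$ at $x$ is

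$$
\Phi(y;x)=F(y)+\frac c2\|y-x\|^2 .
$$

For $s>0$, the solution of (1.3) is $T^s_i(x^k,z^k)$, where

$$
T_i^s(x,z)=\operatorname{prox}_{f_n/s}\Big(x+\frac1s\big[L(z-x)-\nabla f_s(z)+\nabla\psi_i(x)\big]\Big).
$$

By convexity, $F(u)\le h_i(u;x)$. Also, $h_i(x;x)=F(x)$ for $i\in\mathcal A(x)$. Given the tolerance $\eta>0$ of an algorithm, define for $x\in\operatorname{dom}(F)$ and $0<\alpha<\infty$

$$
G_\alpha(x)=F(x)-\min_{i\in\mathcal A_\eta(x)}\ \min_{u}\Big\{h_i(u;x)+\frac1{2\alpha}\|u-x\|^2\Big\}.
$$

An index attaining the outer minimum is called *$\alpha$-best* at $x$. The gap $G_\alpha(x)$ is nonnegative and nondecreasing in $\alpha$. It vanishes exactly at the $(\alpha,\eta)$-D-stationary points.

In the randomized methods, the free parameters of each iteration are functions of the indices drawn so far. Each iterate therefore takes finitely many values.

## 2. Technical preliminaries

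We first pass from small gaps to stationarity.

**Proposition 1.** *Let $0\le\tilde\eta<\eta$.*

(i) *If $x^k\in\operatorname{dom}(F)$, $x^k\to x^\infty$, and $G_\alpha(x^k)\to0$, then $x^\infty$ is $(\alpha,\tilde\eta)$-D-stationary.*

(ii) *Let $0<\alpha'\le\infty$. A point that is $(\alpha,\tilde\eta)$-D-stationary for all $\alpha<\alpha'$ is $(\alpha',\tilde\eta)$-D-stationary.*

*Proof.* Fix $u\in\operatorname{dom}(F)$ and $i\in\mathcal A_{\tilde\eta}(x^\infty)$. For large $k$ we have $i\in\mathcal A_\eta(x^k)$, and hence

$$
F(x^k)\le G_\alpha(x^k)+h_i(u;x^k)+\frac1{2\alpha}\|u-x^k\|^2.
$$

Since $F$ is lower semicontinuous and $h_i(u;\cdot)$ is continuous, (i) follows. For (ii), let $\alpha\uparrow\alpha'$ in (1.2). ∎

The next proof combines smooth convex interpolation inequalities, a technique from performance estimation [6, 15]. The case $\lambda=0$ is the usual descent estimate. The sharp constants come from taking $\lambda>0$.

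**Proposition 2.** *For all $y,z,u\in\Re^n$ and $\lambda\in[0,1)$,*

$$
f_s(y)-f_s(u)\le\langle\nabla f_s(z),y-u\rangle+\frac{L}{2(1-\lambda^2)}\|y-z-\lambda(u-z)\|^2. \tag{2.1}
$$

*Proof.* Let $D(v)=f_s(v)-f_s(z)-\langle\nabla f_s(z),v-z\rangle$, $P=\nabla D(y)$, and $Q=\nabla D(u)$. Since $D$ is convex with an $L$-Lipschitz gradient, it satisfies [2, Theorem 5.8]

$$
D(v)\ge D(v')+\langle\nabla D(v'),v-v'\rangle+\frac1{2L}\|\nabla D(v)-\nabla D(v')\|^2 .
$$

Taking $(v,v')=(z,y)$, $(u,z)$, and $(u,y)$ gives

$$
\begin{aligned}
D(y)&\le\langle P,y-z\rangle-\tfrac1{2L}\|P\|^2,\\
-D(u)&\le-\tfrac1{2L}\|Q\|^2,\\
D(y)-D(u)&\le\langle P,y-u\rangle-\tfrac1{2L}\|P-Q\|^2 .
\end{aligned}
$$

Adding these with weights $1-\lambda$, $1-\lambda$, and $\lambda$, we obtain

$$
D(y)-D(u)\le\langle P,y-z-\lambda(u-z)\rangle-\frac{1-\lambda^2}{2L}\|P\|^2-\frac1{2L}\|Q-\lambda P\|^2 .
$$

Dropping the last term and maximizing over $P$ proves (2.1). ∎

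Let $x,u\in\operatorname{dom}(F)$ and $y=T_i^s(x,z)$, and put $a=y-x$, $b=u-x$, and $w=z-x$. By the definition of $y$,

$$
Lw-sa-\nabla f_s(z)+\nabla\psi_i(x)\in\partial f_n(y).
$$

Adding the corresponding subgradient inequality at $u$ to (2.1), we find that for every $\lambda\in[0,1)$,

$$
F(y)\le h_i(y;x)\le h_i(u;x)+\langle sa-Lw,b-a\rangle+\frac{L\|a-\lambda b-(1-\lambda)w\|^2}{2(1-\lambda^2)}. \tag{2.2}
$$

**Proposition 3.** *Suppose $c\ge0$ and $q:=2s-c>L$. Write $\alpha^*=\alpha^*(s,c)$. With the above notation, the following statements hold:*

(i) $\Phi(y;x)\le h_i(x;x)+\frac{L^2}{2q}\|w\|^2$.

(ii) *If $w=0$, then $\Phi(y;x)\le h_i(u;x)+\frac1{2\alpha^*}\|b\|^2$.*

(iii) *For each $\alpha\in(0,\alpha^*)$ there is $C\ge0$, depending only on $L,s,c,\alpha$, such that*

$$
\Phi(y;x)\le h_i(u;x)+\frac1{2\alpha}\|b\|^2+C\|w\|^2 .
$$

*Proof.* (i) Take $u=x$ and $\lambda=1-L/q$ in (2.2). Since $L/(1-\lambda^2)\le L/(1-\lambda)=q$,

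$$
\Phi(y;x)-h_i(x;x)\le-\frac q2\|a\|^2+L\langle w,a\rangle+\frac q2\Big\|a-\frac Lqw\Big\|^2=\frac{L^2}{2q}\|w\|^2 .
$$

(ii) Let $t=1/\alpha^*$. By (2.2), it suffices to find $\lambda\in[0,1)$ such that, for all $a$ and $b$,

$$
S(a,b):=t\|b\|^2-2s\langle a,b\rangle+q\|a\|^2-\frac{L}{1-\lambda^2}\|a-\lambda b\|^2\ge0. \tag{2.3}
$$

*Case 1* ($s^2\le q(q-L)$). Take $\lambda=s/q<1$. Then $q(1-\lambda^2)=q-s^2/q\ge L$. Since $t\ge s^2/q$,

$$
S(a,b)\ge\Big(q-\frac L{1-\lambda^2}\Big)\|a-\lambda b\|^2\ge0 .
$$

*Case 2* ($s^2>q(q-L)$). Take $\lambda=(q-L)/s<1$. Using the identity

$$
\|a-\lambda b\|^2=\|b-\lambda a\|^2+(1-\lambda^2)(\|a\|^2-\|b\|^2)
$$

and $t+L\ge s^2/(q-L)$, we get

$$
S(a,b)\ge\Big(\frac{s^2}{q-L}-\frac L{1-\lambda^2}\Big)\|b-\lambda a\|^2 .
$$

This is nonnegative because $(1-\lambda^2)s^2/(q-L)=s^2/(q-L)-(q-L)>L$.

(iii) By continuity, there is $c'>c$ with $2s-c'>L$ and $\alpha':=\alpha^*(s,c')>\alpha$. Use (2.2) with the $\lambda$ chosen in (ii) for $(s,c')$. Inequality (2.3) bounds the terms that do not involve $w$, so

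$$
\Phi(y;x)\le h_i(u;x)+\frac1{2\alpha'}\|b\|^2-\frac{c'-c}2\|a\|^2+C_0\|w\|\big(\|a\|+\|b\|+\|w\|\big),
$$

where $C_0$ depends only on $L$ and $\lambda$. Since $c'>c$ and $\alpha'>\alpha$, Young's inequality gives the claim. ∎

Minimizing over $u$ in (ii) and (iii) gives the form that we shall use.

**Corollary 1.** *Suppose $c\ge0$ and $2s-c>L$, and let $i$ be $\alpha$-best at $x$. If $\alpha<\alpha^*(s,c)$, then*

$$
\Phi(T_i^s(x,z);x)\le F(x)-G_\alpha(x)+C\|z-x\|^2. \tag{2.4}
$$

*If $z=x$, the inequality, with no last term, holds for all $\alpha\le\alpha^*(s,c)$.*

## 3. Enhanced proximal DCA with extrapolation

### 3.1. A deterministic enhanced PDCA with extrapolation

The following scheme is NEPDCA$_e$ when $s=L$ and EPDCA when $s=L+c$.

**Algorithm 1** (a deterministic enhanced PDCA with extrapolation).

(0) Take $x^{-1}=x^0\in\operatorname{dom}(F)$, $\eta>0$, $s>0$, $c\ge0$, and $\beta\ge0$. For $k=0,1,\ldots$, perform steps (1)–(3).

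(1) Select $\beta_k\in[0,\beta]$ and form $z^k=x^k+\beta_k(x^k-x^{k-1})$.

(2) Evaluate $y^{k,i}=T_i^s(x^k,z^k)$ for all $i\in\mathcal A_\eta(x^k)$.

(3) Let $x^{k+1}$ be a candidate $y^{k,i}$ of least merit $\Phi(y^{k,i};x^k)$.

**Theorem 1.** *Suppose that (1.4) holds. Let $\{x^k\}$ be generated by Algorithm 1, and write $\alpha^*=\alpha^*(s,c)$. Then the following statements hold:*

(i) *$F(x^k)\le F(x^0)$ for all $k$, and $\{F(x^k)\}$ converges. If $c>0$, then $\sum_k\|x^{k+1}-x^k\|^2<\infty$.*

(ii) *For each $\alpha\in(0,\alpha^*)$, we have $\sum_kG_\alpha(x^k)\le C_1\Delta$, where $C_1$ depends only on $L,s,c,\beta,\alpha$. In particular, $\min_{k<K}G_\alpha(x^k)\le C_1\Delta/K$.*

(iii) *Every accumulation point of $\{x^k\}$ is $(\alpha^*,\tilde\eta)$-D-stationary for all $\tilde\eta\in[0,\eta)$.*

*Proof.* (i) Put

$$
d^k=x^k-x^{k-1},\qquad E_k=F(x^k)+\frac c2\|d^k\|^2,\qquad\delta=\frac12\Big(c-\frac{L^2\beta^2}{2s-c}\Big).
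$$

By (1.4), either $\delta>0$ or $c=\beta=0$. Step (3) gives $E_{k+1}\le\Phi(y^{k,i};x^k)$ for every $i\in\mathcal A_\eta(x^k)$. Applying Proposition 3(i) with $i\in\mathcal A(x^k)$, we obtain

$$
E_{k+1}\le E_k-\delta\|d^k\|^2. \tag{3.1}
$$

Since $E_0=F(x^0)$ and $E_k\ge F(x^k)\ge F^*$, the sequence $\{E_k\}$ converges and $\delta\sum_k\|d^k\|^2\le\Delta$. This proves (i).

(ii) Applying (2.4) with an $\alpha$-best index gives

$$
E_{k+1}\le E_k-G_\alpha(x^k)+C\beta^2\|d^k\|^2 .
$$

Summation proves (ii), with $C_1=1$ if $\beta=0$ and $C_1=1+C\beta^2/\delta$ otherwise.

(iii) By (ii), $G_\alpha(x^k)\to0$ for every $\alpha<\alpha^*$. Now apply Proposition 1. ∎

We next show that neither the hypothesis nor the conclusion can be improved.

**Theorem 2.** *Fix $L,\eta,s>0$ and $c,\beta\ge0$.*

(i) *Suppose that $c<s$ and (1.4) fails. Then there are an instance of (1.1) with $n\le2$ and $I\le4$, and a bounded run of Algorithm 1 with $\beta_k\equiv\beta$, none of whose accumulation points is critical.*

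(ii) *Suppose that $c<2s-L$, $\alpha>\alpha^*(s,c)$, and $0<\tilde\eta<\eta$. Then there are an instance with $n=1$ and $I=2$, and a point $x^0$ that is not $(\alpha,\tilde\eta)$-D-stationary, such that every run of Algorithm 1 from $x^0$ is constant.*

*Proof.* For $\tau>0$, replace each component $\phi$ of an instance with Lipschitz constant 1 by $L\tau^2\phi(\cdot/\tau)$. This multiplies the iterates by $\tau$, the parameters $s,c,1/\alpha$ by $L$, and the tolerances $\eta,\tilde\eta$ by $L\tau^2$. We may therefore assume $L=1$ and choose the value of one tolerance freely. Let $q=2s-c$.

(i) There are two ways in which (1.4) can fail.

*Case 1* ($q\le1$). Take $f_s(x)=x^2/2$, $f_n=0$, $\psi_1=0$, $\psi_2(x)=x-2$, $\eta=1$, and $x^0=1$. The two candidates are $1-1/s$ and $1$, with merits

$$
\frac12+\frac{1-q}{2s^2}\qquad\text{and}\qquad\frac12 .
$$

Thus $x^k\equiv1$ is a run. The point $1$ is not critical, since $f'(1)=1$ and $g'(1)=0$.

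*Case 2* ($q>1$, $\beta>0$, and $\beta^2\ge cq$). Define the positive numbers

$$
r=\frac{2\beta}q,\quad\sigma=(s-c)r,\quad\nu=2s+2\beta+\sigma,\quad\kappa=\nu(r+2),\quad\eta=2\kappa+s,\quad M=\eta+1 .
$$

Note that $2\beta-\sigma=sr$. Write $x=(\xi,\omega)$, let $B=[-1-r,1+r]\times[0,1]$, and take

$$
\begin{gathered}
f_s=0,\qquad f_n=\sigma|\xi|+\iota_B,\qquad \psi_1=M(1-\omega)^2,\\
\psi_2=\psi_1+\nu\xi-\kappa,\qquad\psi_3=\psi_1-\nu\xi-\kappa,\qquad\psi_4=(2s+\sigma)\xi-s\omega-\kappa .
\end{gathered}
$$

On $B$ we have $\psi_4<0\le\psi_1$ and $0<\psi_1-\psi_i<2\kappa$ for $i=2,3$. Hence $F=\sigma|\xi|-M(1-\omega)^2$ on $B$, and the indices $1,2,3$ belong to $\mathcal A_\eta(x)$ throughout $B$. Index 4 belongs to $\mathcal A_\eta(x)$ at $(-1,1)$, where $g-\psi_4=3s+\sigma+\kappa\le\eta$. It does not at $(\pm1,0)$, where $g-\psi_4>M$. The mapping $\operatorname{prox}_{f_n/s}$ soft-thresholds $\xi$ by $\sigma/s$ and then projects onto $B$.

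Start from $x^0=(-1,1)$. Candidates $1,2,3$ have $\omega=1$, so their merits are nonnegative. Candidate 4 is $(1,0)$, with merit $\sigma-M+5c/2$. This is negative because $M>2\kappa>8s+4\sigma$. Hence $x^1=(1,0)$.

Now suppose that $x^k=(1,0)$ and $x^{k-1}=(-1,\omega')$ with $\omega'\in\{0,1\}$. Then $z^k-x^k=\beta(2,-\omega')$. Before the proximal mapping is applied, the three candidates have negative second coordinates, and their first coordinates are

$$
1+r+\frac\sigma s,\qquad1+r+\frac{\sigma+\nu}s,\qquad-1-\frac\sigma s .
$$

Therefore $y^{k,1}=y^{k,2}=(1+r,0)$ and $y^{k,3}=(-1,0)$. Their merits are

$$
\Phi(y^{k,1};x^k)=\sigma-M+\sigma r+\frac c2r^2=\sigma-M+\frac{2\beta^2}q,\qquad\Phi(y^{k,3};x^k)=\sigma-M+2c .
$$

Since $\beta^2\ge cq$, the algorithm may take $x^{k+1}=(-1,0)$, and it must do so if the inequality is strict. The reflection $\xi\mapsto-\xi$ preserves $f$ and $\psi_1$ and exchanges $\psi_2$ with $\psi_3$. Thus the run alternates between $(1,0)$ and $(-1,0)$ forever. At these points $\partial g=\{(0,-2M)\}$, while every element of $\partial f$ has first coordinate $\pm\sigma\ne0$. Neither point is critical.

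(ii) We may assume $\alpha<\infty$. By (1.5), there is $\mu\in\{0,1\}$ with $\mu+1/\alpha<s^2/(q-\mu)$. Choose $e$ with

$$
0<\frac{q-\mu}2<e<\frac{s^2}{2(\mu+1/\alpha)} .
$$

Set $\bar u=s/(\mu+1/\alpha)$, $R=\max\{1,\bar u\}$, $\tilde\eta=e$, and $x^0=0$, and take

$$
f_s(x)=\frac\mu2x^2,\qquad f_n=|\cdot|+\iota_{[-R,R]},\qquad\psi_1=0,\qquad\psi_2(x)=(s+1)x-e. \tag{3.2}
$$

Then $T_1^s(0,0)=0$ and $T_2^s(0,0)=1$. Their merits satisfy

$$
\Phi(0;0)=F(0)=0,\qquad\Phi(1;0)=\min\Big\{1+\frac{\mu+c}2,\ e-\frac{q-\mu}2\Big\}>0. \tag{3.3}
$$

Hence $x^k\equiv0$. However, $2\in\mathcal A_{\tilde\eta}(0)$ and

$$
h_2(\bar u;0)+\frac{\bar u^2}{2\alpha}=e-\frac{s^2}{2(\mu+1/\alpha)}<F(0),
$$

so (1.2) fails. ∎

Taking $s=L$ answers the question of Lu and Zhou.

**Corollary 2.** *Let $0\le c<L$. The accumulation points of NEPDCA$_e$ are D-stationary for all instances and all runs if and only if*

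$$
\beta=0\qquad\text{or}\qquad\beta^2+(1-c/L)^2<1 .
$$

*In that case, for each $\tilde\eta\in(0,\eta)$, the largest $\alpha$ for which they are always $(\alpha,\tilde\eta)$-D-stationary is*

$$
\alpha^*(L,c)=\begin{cases}(2L-c)/L^2&\text{if }c\le(3-\sqrt5)L/2,\\(L-c)/(cL)&\text{otherwise.}\end{cases}
$$

*This value is at least $1/(L+c)$ if and only if $c\le(\sqrt5-1)L/2$.*

*Proof.* The first two claims are Theorems 1 and 2 with $s=L$. For the last, $(2L-c)(L+c)\ge L^2$ always holds, while $(L-c)(L+c)\ge cL$ is equivalent to the stated bound. ∎

*Remark 1.*

(i) For $s=L+c$, the first term in (1.5) is the larger one. This gives the row for EPDCA in section 1.

(ii) The experiments in [11] run NEPDCA$_e$ with $c=0.99^2L$. For this value, $\alpha^*\approx0.02/L$.

(iii) We always have $\alpha^*(s,c)\le3/L$, with equality at $(s,c)=(2L/3,0)$. Indeed, $1/\alpha^*\ge s/2\ge L/3$ if $s\ge2L/3$, and $1/\alpha^*\ge(L-s)^2/(2s-L)\ge L/3$ if $L/2<s\le2L/3$.

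(iv) In the examples with $f_s=0$, one can make $L$ the least Lipschitz constant by adding a variable $t$, with cost $Lt^2/2$ and initial value 0.

### 3.2. A randomized enhanced PDCA with extrapolation

We restate [11, Algorithm 4] in our notation.

**Algorithm 2** (a randomized enhanced PDCA with extrapolation).

(0) Take $x^{-1}=x^0\in\operatorname{dom}(F)$, $\eta>0$, $0<c<L$, and $0\le\beta<\sqrt{c/L}$. For $k=0,1,\ldots$, perform steps (1)–(3).

(1) Form $z^k$ as in Algorithm 1.

(2) Draw $i_k$ uniformly from $\mathcal A_\eta(x^k)$ and evaluate $y^k=T^L_{i_k}(x^k,z^k)$.

(3) If $\Phi(y^k;x^k)\le F(x^k)+\frac L2\|z^k-x^k\|^2$, let $x^{k+1}=y^k$. Otherwise, let $x^{k+1}=x^k$.

**Theorem 3.** *Let $\{x^k\}$ be generated by Algorithm 2, and write $\alpha^*=\alpha^*(L,c)$. Then the following statements hold:*

(i) *For each $\alpha\in(0,\alpha^*)$, we have $\sum_k\mathbf E[G_\alpha(x^k)]\le C_2I\Delta$, where $C_2$ depends only on $L,c,\beta,\alpha$.*

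(ii) *Almost surely, every accumulation point is $(\alpha^*,\tilde\eta)$-D-stationary for all $\tilde\eta\in[0,\eta)$.*

(iii) *For each $\tilde\eta\in(0,\eta)$, the constant $\alpha^*$ in* (ii) *cannot be increased.*

*Proof.* (i) Define $d^k$ and $E_k$ as in Theorem 1. In both outcomes of step (3),

$$
E_{k+1}\le\min\Big\{\Phi(y^k;x^k),\ F(x^k)+\frac L2\|z^k-x^k\|^2\Big\}.
$$

The second bound gives (3.1) with $\delta=(c-L\beta^2)/2>0$. Thus $\sum_k\|d^k\|^2\le\Delta/\delta$ along every run.

Let $\chi_k$ be the indicator of the event that $i_k$ is $\alpha$-best at $x^k$. Using (2.4) when $\chi_k=1$ and (3.1) otherwise, we get

$$
E_{k+1}\le E_k-\chi_kG_\alpha(x^k)+C\beta^2\|d^k\|^2 .
$$

Given $i_0,\ldots,i_{k-1}$, the event $\chi_k=1$ has probability at least $1/I$. Summing and taking expectations proves (i), with $C_2=1+C\beta^2/\delta$.

(ii) Apply (i) along a sequence $\alpha\uparrow\alpha^*$. Almost surely, $G_\alpha(x^k)\to0$ for every member of this sequence. Proposition 1 then applies.

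(iii) Use the instance (3.2) with $s=L$. Index 1 returns $x^0$, and index 2 is rejected by (3.3). ∎

## 4. Nonmonotone enhanced proximal DCA with line search

The two methods in this section use $\eta>0$, $\rho>1$, $0<\underline s\le\overline s$, and an integer $N\ge0$. Put

$$
\tilde s=\max\{\overline s,\rho L\},\qquad R_k=\max_{(k-N)_+\le j\le k}F(x^j),\qquad r_k=R_k-F(x^k),\qquad p_k=R_k-F(x^{k+1}).
$$

Both methods ensure $p_k\ge0$, so $\{R_k\}$ is nonincreasing. We shall use (2.2) with $w=0$ and $\lambda=0$, which reads

$$
F(y)\le h_i(u;x)+s\langle y-x,u-y\rangle+\frac L2\|y-x\|^2,\qquad y=T_i^s(x,x). \tag{4.1}
$$

The following observation replaces uniform continuity. Its hypothesis resembles the averaged rule of Zhang and Hager [17], for which proximal gradient methods are known not to need uniform continuity [4]. See also [18] for max-type proximal gradient methods.

**Proposition 4.** *Let $\{R_k\}$ be nonincreasing and $\theta\in(0,1)$. If $p_j\ge\theta r_j$ for $k\le j<k+N$, then $R_k-R_{k+N}\ge\theta^Nr_k$.*

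*Proof.* For these $j$ we have $F(x^{j+1})\le(1-\theta)R_j+\theta F(x^j)$ and $R_j\le R_k$. Hence $R_k-F(x^{j+1})\ge\theta(R_k-F(x^j))$. By induction, $R_k-F(x^j)\ge\theta^Nr_k$ for $k\le j\le k+N$. Taking the minimum over $j$ proves the claim. ∎

### 4.1. A deterministic nonmonotone enhanced PDCA with line search

The next method is [11, Algorithm 1].

**Algorithm 3** (a deterministic nonmonotone enhanced PDCA with line search).

(0) Take $x^0\in\operatorname{dom}(F)$ and $0<c<L/2$. For $k=0,1,\ldots$, perform steps (1) and (2).

(1) Select $s_{k,0}\in[\underline s,\overline s]$.

(2) For $s=s_{k,0},\rho s_{k,0},\rho^2s_{k,0},\ldots$, evaluate $y^{k,i}=T_i^s(x^k,x^k)$ for all $i\in\mathcal A_\eta(x^k)$, and let $\hat y$ be a candidate of least merit. Set $x^{k+1}=\hat y$ as soon as

$$
\Phi(\hat y;x^k)+\frac c2\|y^{k,i}-x^k\|^2\le\max\{h_i(x^k;x^k),R_k\}\qquad\forall i\in\mathcal A_\eta(x^k). \tag{4.2}
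$$

By [11, Theorem 1], under Assumption 1 the search stops at some $s\le\tilde s$. Below, $y^{k,i}$ denotes the candidates at that value of $s$.

**Theorem 4.** *Let $\{x^k\}$ be generated by Algorithm 3. Then the following statements hold:*

(i) *$\{F(x^k)\}$ converges, $\sum_k\|x^{k+1}-x^k\|^2<\infty$, and every accumulation point is D-stationary.*

(ii) *If $\underline s>(L+c)/2$, then every accumulation point is $(\alpha,\tilde\eta)$-D-stationary for all $\tilde\eta\in[0,\eta)$, where $\alpha=\min_{\underline s\le s\le\tilde s}\alpha^*(s,c)>0$.*

(iii) *If $\underline s\le(L+c)/2$, then for every $\alpha>0$ and $\tilde\eta\in(0,\eta)$ there are an instance and a constant run whose limit is not $(\alpha,\tilde\eta)$-D-stationary.*

*Proof.* (i) Let $i\in\mathcal A(x^k)$. By (4.2),

$$
\frac c2\|x^{k+1}-x^k\|^2+\frac c2\|y^{k,i}-x^k\|^2\le p_k. \tag{4.3}
$$

The choice of $\hat y$, together with (4.1) at $u=x^k$, gives

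$$
r_k-p_k=F(x^{k+1})-F(x^k)\le\frac{L+c}2\|y^{k,i}-x^k\|^2\le\frac{L+c}cp_k .
$$

Thus $p_k\ge\theta r_k$ with $\theta=c/(L+2c)$, and Proposition 4 yields $\sum_kr_k\le N\theta^{-N}\Delta$. Since $p_k=R_k-R_{k+1}+r_{k+1}$, we also have $\sum_kp_k<\infty$. Hence $F(x^k)\to\zeta:=\lim_kR_k$, and the squared steps are summable by (4.3).

Let $x^k\to x^\infty$ along a subsequence, and fix $i\in\mathcal A(x^\infty)$. Along this subsequence $e_k:=g(x^k)-\psi_i(x^k)\to0$, so eventually $i\in\mathcal A_\eta(x^k)$. Since $h_i(x^k;x^k)\le R_k+e_k$, the test (4.2) gives

$$
\frac c2\|y^{k,i}-x^k\|^2\le p_k+e_k\to0 .
$$

For fixed $u\in\operatorname{dom}(F)$, it follows from (4.1) and $s\le\tilde s$ that

$$
F(x^{k+1})\le\Phi(y^{k,i};x^k)\le h_i(u;x^k)+o(1).
$$

By lower semicontinuity, $F(x^\infty)\le\zeta\le h_i(u;x^\infty)$. So $x^\infty$ is $(\infty,0)$-D-stationary, that is, D-stationary.

(ii) Every accepted $s$ satisfies $2s-c>L$. Corollary 1 gives $F(x^{k+1})\le F(x^k)-G_\alpha(x^k)$. Hence $G_\alpha(x^k)\to0$, and Proposition 1 applies.

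(iii) Rescale as in Theorem 2 so that $L=\tilde\eta=1$. Let $s_{k,0}\equiv s:=\underline s$, $x^0=0$, and $\epsilon\in(0,1)$, and take

$$
f_s(x)=\frac{x^2}2,\qquad f_n(x)=\frac{(x-\epsilon)_+}\epsilon,\qquad\psi_1=0,\qquad\psi_2(x)=\Big(s+\frac1\epsilon\Big)x-1 .
$$

The candidates are $0$ and $1$, and

$$
\Phi(1;0)=\min\Big\{\frac1\epsilon-\frac12,\ \frac12-s\Big\}+\frac c2\ge0=\Phi(0;0).
$$

The choice $\hat y=0$ passes (4.2), because $c/2\le1=h_2(0;0)$. Thus $x^k\equiv0$ is a run. However, $2\in\mathcal A_{\tilde\eta}(0)$, and for small $\epsilon$,

$$
h_2(\epsilon;0)+\frac{\epsilon^2}{2\alpha}=-s\epsilon+\frac{\epsilon^2}2\Big(1+\frac1\alpha\Big)<0=F(0).
$$

So (1.2) fails. ∎

### 4.2. A randomized nonmonotone enhanced PDCA with line search

The randomized method [11, Algorithm 2] backtracks for each sampled piece separately. For this reason it avoids the failure in Theorem 4(iii).

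**Algorithm 4** (a randomized nonmonotone enhanced PDCA with line search).

(0) Take $x^0\in\operatorname{dom}(F)$ and $0<c<L$. For $k=0,1,\ldots$, perform steps (1) and (2).

(1) Draw $i_k$ uniformly from $\mathcal A_\eta(x^k)$ and select $s_{k,0}\in[\underline s,\overline s]$.

(2) Try $s=s_{k,0}$ and then, in increasing order, the values $s=\rho^ms_{k,0}<\rho L$ with $m\ge1$. Let $x^{k+1}$ be the first $y=T^s_{i_k}(x^k,x^k)$ with $\Phi(y;x^k)\le R_k$. If there is none, let $x^{k+1}=x^k$.

**Theorem 5.** *Let $\{x^k\}$ be generated by Algorithm 4, and put $\hat\alpha=\min_{L\le s\le\tilde s}\alpha^*(s,c)>0$. Then the following statements hold:*

(i) *$\sum_k\mathbf E[G_{\hat\alpha}(x^k)]<\infty$. Almost surely, every accumulation point is $(\hat\alpha,\tilde\eta)$-D-stationary for all $\tilde\eta\in[0,\eta)$.*

(ii) *If $\underline s\le L$ and $\overline s\ge\rho L$, then for each $\tilde\eta\in(0,\eta)$ the constant $\hat\alpha$ cannot be increased.*

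*Proof.* (i) In every iteration, $\frac c2\|x^{k+1}-x^k\|^2\le p_k$. Suppose that $i_k\in\mathcal A(x^k)$. Then

$$
r_k-p_k\le\frac L2\|x^{k+1}-x^k\|^2\le\frac Lcp_k .
$$

This follows from (4.1) if a candidate is accepted, and is trivial otherwise. Thus $p_k\ge\theta r_k$, again with $\theta=c/(L+2c)$.

Given $i_0,\ldots,i_{k-1}$, the probability that $i_j\in\mathcal A(x^j)$ for all $k\le j<k+N$ is at least $I^{-N}$. Proposition 4 and the monotonicity of $\{R_k\}$ therefore give $\mathbf E[R_k-R_{k+N}]\ge(\theta/I)^N\mathbf E[r_k]$. Summing as in Theorem 4, we obtain

$$
\sum_k\mathbf E[p_k]\le\big(1+N(I/\theta)^N\big)\Delta. \tag{4.4}
$$

Now suppose that $i_k$ is $\hat\alpha$-best at $x^k$. The list of trial values contains some $s\in[L,\tilde s]$. By Corollary 1, the merit at that value is at most $F(x^k)\le R_k$. Hence a candidate is accepted at some $s\le\tilde s$. With $a=x^{k+1}-x^k$ and $b=u-x^k$, we have

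$$
s\langle a,b-a\rangle\le\frac1{2\hat\alpha}\|b\|^2+\frac{\hat\alpha\tilde s^2}2\|a\|^2 .
$$

Inserting this in (4.1) and minimizing over $u$ gives

$$
G_{\hat\alpha}(x^k)\le F(x^k)-F(x^{k+1})+\frac{L+\hat\alpha\tilde s^2}2\|a\|^2\le\Big(1+\frac{L+\hat\alpha\tilde s^2}c\Big)p_k .
$$

An $\hat\alpha$-best index is drawn with conditional probability at least $1/I$. Thus (4.4) implies $\sum_k\mathbf E[G_{\hat\alpha}(x^k)]<\infty$, and Proposition 1 completes the proof of (i).

(ii) Let $s$ attain the minimum defining $\hat\alpha$. Since $[L,\tilde s]\subseteq[\underline s,\overline s]$, we may take $s_{k,0}\equiv s$. This is then the only trial value. On the instance (3.2), the run is constant by (3.3). ∎

## 5. A multistep enhanced proximal DCA

By Remark 1(iii), no choice of parameters in Algorithm 1 guarantees $\alpha>3/L$. We remove this limit by interrupting PDCA$_e$ with occasional *sweeps* over the nearly active pieces, in which longer inner runs are made less often. Testing indices only intermittently is an idea from [10], and an exploration step is added to a base method in [9].

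We need the following bound for FISTA [3]; see [2, Theorem 10.34]. Let $\phi$ be the sum of $f_s$ and a proper closed convex function, and let $y^*$ minimize $\phi$. After $m\ge1$ steps of size $1/L$ from $x$, the FISTA iterate $y$ satisfies

$$
\phi(y)\le\phi(y^*)+\frac{2L}{(m+1)^2}\|x-y^*\|^2. \tag{5.1}
$$

**Algorithm 5** (a multistep enhanced PDCA).

(0) Take $x^0\in\operatorname{dom}(F)$, $\eta>0$, $0\le\beta<1$, and an integer $P\ge1$. Put $v^0=0$, and for $j\ge0$ put $P_j=P(j+1)^22^j$ and $\sigma_j=8L/4^j$. For $k=0,1,\ldots$, perform step (1) or step (2).

(1) If $P$ does not divide $k+1$, select $i\in\mathcal A(x^k)$ and $\beta_k\in[0,\beta]$. Set $x^{k+1}=T_i^L(x^k,x^k+\beta_kv^k)$ and $v^{k+1}=x^{k+1}-x^k$.

(2) Otherwise, perform a sweep of *level* $j$, where $j$ is the largest integer such that $P_j$ divides $k+1$.

- (2a) For each $i\in\mathcal A_\eta(x^k)$, obtain $y^{k,i}$ by $2^j$ steps of FISTA from $x^k$, applied to $\phi_i=h_i(\cdot\,;x^k)+\frac{\sigma_j}2\|\cdot-x^k\|^2$ with smooth part $f_s$.
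- (2b) Let $x^{k+1}$ be a candidate minimizing $F(y^{k,i})+\frac{\sigma_j}2\|y^{k,i}-x^k\|^2$, and set $v^{k+1}=0$.

Step (1) and each FISTA step use one gradient of $f_s$ and one proximal mapping of a multiple of $f_n$. We count each as one proximal gradient step.

**Theorem 6.** *Let $\{x^k\}$ be generated by Algorithm 5. Then the following statements hold:*

(i) *The first $K$ iterations use at most $(1+2I/P)K$ proximal gradient steps.*

(ii) *Given $0<\alpha<\infty$, let $j\ge0$ satisfy $4^j\ge16L\alpha$. Then $\min_{k<K}G_\alpha(x^k)\le\Delta/\lfloor K/P_j\rfloor$ for all $K\ge P_j$.*

(iii) *Every accumulation point $x^\infty$ is $(\infty,\tilde\eta)$-D-stationary for all $\tilde\eta\in[0,\eta)$.*

(iv) *Suppose that all $\psi_i$ are affine, and let $D=\max_{i,l}\|\nabla\psi_i-\nabla\psi_l\|$. Then every accumulation point $x^\infty$ minimizes $F$ over $\{u:D\|u-x^\infty\|<\eta\}$.*

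*Proof.* (i) At most $K/P_j$ of these iterations are sweeps of level $j$, and each costs at most $2^jI$ steps. The total cost of the sweeps is at most $(IK/P)\sum_{j\ge0}(j+1)^{-2}\le2IK/P$.

(ii) Let $E_k=F(x^k)+\frac{L\beta^2}2\|v^k\|^2$. For step (1), inequality (2.2) with $s=L$, $\lambda=0$, and $u=x^k$ gives

$$
E_k-E_{k+1}\ge\frac{L(1-\beta^2)}2\|x^{k+1}-x^k\|^2. \tag{5.2}
$$

For a sweep of level $j$, let $y^*$ minimize $\phi_i$. By (5.1) and the $\sigma_j$-strong convexity of $\phi_i$, for every $u$,

$$
\begin{aligned}
F(y^{k,i})+\frac{\sigma_j}2\|y^{k,i}-x^k\|^2&\le\phi_i(y^{k,i})\le\phi_i(y^*)+\frac{\sigma_j}4\|y^*-x^k\|^2\\
&\le\phi_i(y^*)+\frac{\sigma_j}2\|y^*-u\|^2+\frac{\sigma_j}2\|u-x^k\|^2\\
&\le h_i(u;x^k)+\sigma_j\|u-x^k\|^2 .
\end{aligned}
$$

Put $\alpha_j=1/(2\sigma_j)=4^j/(16L)$. Minimizing over $i$ and $u$, we obtain

$$
E_k-E_{k+1}\ge G_{\alpha_j}(x^k)+\frac{\sigma_j}2\|x^{k+1}-x^k\|^2. \tag{5.3}
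$$

Hence $\{E_k\}$ is nonincreasing, and its total decrease is at most $\Delta$. At least $\lfloor K/P_j\rfloor$ of the first $K$ iterations are sweeps of level at least $j$. Each of them decreases $E_k$ by at least $G_\alpha(x^k)$, which proves (ii).

(iii) Fix $j$. For each $k$, let $k'\ge k$ be the first iteration that is a sweep of level at least $j$. Then $k'-k<P_j$, and the iterations $k,\ldots,k'-1$ are ordinary steps or sweeps of level below $j$. Since $E_l-E_{l+1}\to0$, inequalities (5.2) and (5.3) give

$$
\|x^{k'}-x^k\|\to0\quad\text{and}\quad G_{\alpha_j}(x^{k'})\to0\qquad\text{as }k\to\infty .
$$

Thus $x^\infty$ is also an accumulation point of $\{x^{k'}\}$, and it is $(\alpha_j,\tilde\eta)$-D-stationary by Proposition 1(i). Since $j$ is arbitrary, Proposition 1(ii) proves (iii).

(iv) Let $D\|u-x^\infty\|<\eta$, $i\in\mathcal A(u)$, and $l\in\mathcal A(x^\infty)$. Then

$$
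g(x^\infty)-\psi_i(x^\infty)\le\psi_l(u)-\psi_i(u)+D\|u-x^\infty\|<\eta .
$$

So $i\in\mathcal A_{\tilde\eta}(x^\infty)$ for some $\tilde\eta<\eta$. Since $\psi_i$ is affine, (iii) gives $F(x^\infty)\le h_i(u;x^\infty)=F(u)$. ∎

*Remark 2.* Take $P=I$, and let $L\alpha\ge2$ and $0<\varepsilon\le\Delta$. Algorithm 5 then generates an iterate with $G_\alpha\le\varepsilon$ within

$$
O\big(I\sqrt{L\alpha}\,\log^2(L\alpha)\,\Delta/\varepsilon\big)
$$

proximal gradient steps. Neither $\alpha$ nor $\varepsilon$ is an input to the method.

## 6. Concluding remarks

For $0\le c<s$, we have found the exact parameter range in which Algorithm 1 has only D-stationary accumulation points, together with the exact constant in its $(\alpha,\tilde\eta)$-D-stationarity guarantee. This answers the question raised in [11] and sharpens the corresponding theorem of [12] for finite maxima. The same estimates cover the randomized and line-search methods of [11] under Assumption 1 alone. Occasional multistep sweeps raise the guarantee to $\alpha=\infty$.

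The sharpness results are worst-case statements over all admissible runs. They do not address particular rules for $s_{k,0}$, such as the Barzilai–Borwein rule. We have not determined whether (1.4) is necessary when $c\ge s$, or whether the range of $\beta$ in Algorithm 2 is exact. The low average cost of Algorithm 5 requires a period $P$ of order $I$ or larger, and we have not tested the method numerically.

## References

[1] M. Ahn, J.-S. Pang, and J. Xin, *Difference-of-convex learning: Directional stationarity, optimality, and sparsity*, SIAM J. Optim., 27 (2017), pp. 1637–1665.

[2] A. Beck, *First-Order Methods in Optimization*, SIAM, Philadelphia, 2017.

[3] A. Beck and M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., 2 (2009), pp. 183–202.

[4] A. De Marchi, *Proximal gradient methods beyond monotony*, J. Nonsmooth Anal. Optim., 4 (2023).

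[5] H. Dong and M. Tao, *On the linear convergence to weak/standard d-stationary points of DCA-based algorithms for structured nonsmooth DC programming*, J. Optim. Theory Appl., 189 (2021), pp. 190–220.

[6] Y. Drori and M. Teboulle, *Performance of first-order methods for smooth convex minimization: A novel approach*, Math. Program., 145 (2014), pp. 451–482.

[7] Z. Feng and Y. Yuan, *A Perturbed DCA for Computing d-Stationary Points of Nonsmooth DC Programs*, preprint, arXiv:2601.02084, 2026.

[8] J.-Y. Gotoh, A. Takeda, and K. Tono, *DC formulations and algorithms for sparse optimization problems*, Math. Program., 169 (2018), pp. 141–176.

[9] D. Greenstein and N. Hallak, *Achieving Directional-Stationarity from a Single Random Direction Step*, preprint, arXiv:2605.22045, 2026.

[10] H. A. Le Thi, V. N. Huynh, and T. Pham Dinh, *A Unified Approach for Finding Directional Stationary Points of DC Programs*, preprint, arXiv:2605.15838, 2026.

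[11] Z. Lu and Z. Zhou, *Nonmonotone enhanced proximal DC algorithms for a class of structured nonsmooth DC programming*, SIAM J. Optim., 29 (2019), pp. 2725–2752.

[12] Z. Lu, Z. Zhou, and Z. Sun, *Enhanced proximal DC algorithms with extrapolation for a class of structured nonsmooth DC minimization*, Math. Program., 176 (2019), pp. 369–401.

[13] Y.-S. Niu, *RA-DCA: A Randomized Active-Set DCA for Directional Stationarity in Max-Structured DC Programs*, preprint, arXiv:2605.23550, 2026.

[14] J.-S. Pang, M. Razaviyayn, and A. Alvarado, *Computing B-stationary points of nonsmooth DC programs*, Math. Oper. Res., 42 (2017), pp. 95–118.

[15] A. B. Taylor, J. M. Hendrickx, and F. Glineur, *Exact worst-case performance of first-order methods for composite convex optimization*, SIAM J. Optim., 27 (2017), pp. 1283–1313.

[16] B. Wen, X. Chen, and T. K. Pong, *A proximal difference-of-convex algorithm with extrapolation*, Comput. Optim. Appl., 69 (2018), pp. 297–324.

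[17] H. Zhang and W. W. Hager, *A nonmonotone line search technique and its application to unconstrained optimization*, SIAM J. Optim., 14 (2004), pp. 1043–1056.

[18] *Convergence Theory of Grippo-Type Nonmonotone Proximal Gradient Methods under Local Lipschitz Continuity and the Kurdyka–Łojasiewicz Property*, preprint, arXiv:2612.50481.
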